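# Square-Root Laws for Efficient Online Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srinivas (2026) proved that an online conformal predictor must undercover even on i.i.d. data if, on every sequence, its average length is within a factor $\mu$ of the best fixed interval with miscoverage $\alpha$. We determine by how much. Let $L$ be the natural logarithm of the aspect ratio of the problem. For fixed $\mu\ge3$ and small enough $\alpha$, the optimal miscoverage on exchangeable data is $\alpha(\sqrt L\pm O(\log L))$. At aspect ratio $1/\alpha$, the previous bounds were $\Omega(\alpha)$ and $O(\alpha L)$.

The law extends to distribution shift. On data made of $k$ exchangeable blocks the optimal miscoverage is $(1+o(1))\alpha\sqrt{kL}$, and under total variation drift $V$ it is $(1+o(1))\sqrt{2\alpha V}$, each in an explicit range of parameters. Outside these ranges we find the optimum up to a universal constant. The lower bounds hold for randomized algorithms that play arbitrary sets and are designed for the hard distribution. One deterministic algorithm matches all of them without knowing the type of its input. It can also be made to lose nothing in length on exchangeable data, which answers a question left open by Srinivas.

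## 1 Introduction

A conformal predictor uses past observations to produce a set that should contain the next one. We want the set to miss rarely (*coverage*) and to be small (*efficiency*). Srinivas (2026) proposed measuring the efficiency of an online predictor against the shortest fixed interval that achieves coverage in hindsight. If the data are promised to be exchangeable, that work matches the benchmark in length and, up to a vanishing error, in coverage. On arbitrary data, an efficient predictor must make many times more mistakes than the benchmark.

The same work found a less expected effect. A predictor that is efficient on *every* sequence makes extra mistakes even when its input is i.i.d. It cannot safely cover the tail of the distribution, because the data might later concentrate and turn that tail into outliers. The known bounds on this loss can be far apart. They also do not describe how it grows as the data depart from exchangeability.

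> *How much coverage does a worst-case efficiency guarantee cost when the data turn out to be stationary, or nearly so?*

**Problem statement.** We use the model of Srinivas (2026). On each day $t\le T$ an algorithm plays a measurable set $C_t\subseteq[0,1]$ and then sees $y_t\in[0,1]$. It makes a *mistake* if $y_t\notin C_t$. For $S=(y_1,\dots,y_T)$, let $\mathrm{Opt}_S(\alpha)$ be the least length of an interval that misses at most $\alpha T$ of the points. Fix a minimum width $w$ (called $\mathsf{minwidth}$ in that paper) and put
$$L=\ln(1/w).$$
The algorithm knows $\alpha,w,\mu,T$. We call it *$\mu$-efficient* if
$$\mathbb E\Big[\frac1T\sum_{t=1}^T \mathrm{vol}(C_t)\Big]\le \mu\max\{\mathrm{Opt}_S(\alpha),w\}\qquad\text{for every sequence }S.$$

We consider two kinds of random input.

- A *$k$-block* input admits a fixed partition of the days into at most $k$ blocks of consecutive days, such that its law is invariant under permutations within each block. The case $k=1$ is exchangeability.
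- A *$V$-drifting* input has independent $y_t\sim P_t$ with $\sum_{t<T}\mathrm{TV}(P_t,P_{t+1})\le V$.

The *overhead* of a class of inputs is
$$\liminf_{T\to\infty}\ \inf_{\mu\text{-efficient algorithms}}\ \sup_{\text{inputs in the class}}\ \frac{\mathbb E[\text{mistakes}]}{\alpha T}.$$
We write $A_k$, $A^{\mathrm{dr}}_V$ and $A_\infty$ for the overheads of $k$-block, $V$-drifting and arbitrary inputs. All our upper bounds also hold with $\limsup$.

Throughout we assume $\mu\ge3$, $0<\alpha\le\frac14$, $0<w\le\frac1{2\mu}$ and $T\ge4$. This includes the range $\mu>3$ of Srinivas's algorithm. Some condition on $w$ is needed, since for $w\ge1/\mu$ one may always play $[0,1]$. Constants in $O,\Omega,\Theta$ are universal.

### 1.1 Results

**Results for exchangeable sequences.** Srinivas (2026, Theorems 3.4 and 5.1) proved, for $\mu$ bounded away from 3, that
$$\Omega\Big(\min\Big\{\ln\tfrac1\alpha,\ \frac{L}{\ln\mu+\ln(1/\alpha)}\Big\}\Big)\ \le\ A_1\ \le\ O\Big(\min\Big\{\ln\tfrac1\alpha,\ \frac L{\ln\mu}\Big\}\Big).$$
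Neither bound is tight.

**Theorem 1.1** (The case $k=1$ of Theorems 3.3 and 4.3). *If $\alpha\le e^{-2\sqrt L}$, then*
$$\sqrt L-\ln(e^2\mu L)\ \le\ A_1\ \le\ \sqrt L+4\ln(2+\sqrt L)+15 .$$
*The lower bound holds on an i.i.d. input that does not depend on the algorithm.*

For example, take $w=\alpha$ and fix $\mu$. The earlier bounds place the optimal miscoverage between $\Omega(\alpha)$ and $O(\alpha\ln(1/\alpha))$. Theorem 1.1 shows that it is $(1+o(1))\,\alpha\sqrt{\ln(1/\alpha)}$.

The earlier upper bound is known to be tight if the *maximum* volume is constrained, so the maximum and average criteria are quadratically apart. The informal Theorem 1.4 in the arXiv version of Srinivas (2026) states the maximum-volume lower bound for average volume. Our algorithm is a counterexample to that wording. It does not contradict the formal Theorem 5.1 there.

**Results for distribution shift.** Srinivas asked which milder kinds of shift allow better guarantees than arbitrary sequences do. We answer this for change points and for drift. Define
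$$F_k=\min\Big\{\sqrt{kL},\ \frac{L}{\ln(\mu L)},\ k\ln\Big(1+\frac1{k\alpha}\Big)\Big\},\qquad F_\infty=\lim_{k\to\infty}F_k=\min\Big\{\frac L{\ln(\mu L)},\ \frac1\alpha\Big\}.$$
Our standing assumptions give $\frac12\le F_1\le F_k\le F_\infty\le L$.

**Theorem 1.2** (Summary of Theorems 3.3 and 4.3). *For all $1\le k\le\infty$ we have $A_k=\Theta(F_k)$. If $k\ln^2(\mu L)=o(L)$ and $k\alpha\le e^{-2\sqrt{L/k}}$, then*
$$A_k=(1+o(1))\sqrt{kL}.$$

**Theorem 1.3** (Summary of Theorems 3.4 and 4.4). *Let $G=\sqrt{2V/\alpha}$. Then $A^{\mathrm{dr}}_V=\Theta(F_1+\min\{G,F_\infty\})$. If $F_1=o(G)$, $G=o(L/\ln(\mu L))$ and $G\le1/\alpha$, then the optimal miscoverage is*
$$\alpha A^{\mathrm{dr}}_V=(1+o(1))\sqrt{2\alpha V}.$$

All the upper bounds come from Algorithm 1, which knows neither $k$ nor $V$. It keeps a conservative radius and inflates it by a factor that is very large just after the radius changes and then decays. For $0<x\le1$ let
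$$h(x)=\frac{2}{x\,(2+\ln(1/x))^2},\qquad g(x)=1+\frac{\mu}{75}\,h(x).$$

> **Algorithm 1: Decaying inflation**
>
> 1. Let $m=\lfloor\alpha T\rfloor$. Play $\{0\}$ on the first $2m+1$ days (the *warm-up*). Let $c$ be the median of $y_1,\dots,y_{2m+1}$.
> 2. On each later day $t$:
>    - Let $\rho_t$ be the smallest $\rho\in\{w,\frac54w,(\frac54)^2w,\dots\}$ such that $[c-\rho,c+\rho]$ misses at most $m$ of $y_1,\dots,y_{t-1}$.
>    - Let $a_t$ be the number of days $s\in(2m+1,t]$ with $\rho_s=\rho_t$.
>    - Play $\{y\in[0,1]:|y-c|\le\rho_t\,g(a_t/T)\}$.

**"Best of both worlds."** On exchangeable and on arbitrary inputs, Algorithm 1 has the optimal leading constant in every parameter range. Srinivas also left open whether one algorithm can have a better volume ratio on exchangeable inputs than on arbitrary ones. A small modification achieves ratio 1.

**Theorem 1.4** (Informal version of Theorems 5.1 and 5.2). *There is a deterministic $\mu$-efficient algorithm with the following properties. Here $\varepsilon>0$ is arbitrary and $C_\varepsilon$ depends only on $\varepsilon$.*

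1. *On every sequence it makes at most $((1+\varepsilon)A_\infty+C_\varepsilon)\alpha T+o(T)$ mistakes.*
2. *On exchangeable inputs it makes at most $((1+\varepsilon)A_1+C_\varepsilon)\alpha T+o(T)$ mistakes in expectation.*
3. *On exchangeable inputs, with probability at least $1-1/T$, it never plays an interval longer than $\mathrm{Opt}_S(\alpha)$.*

### 1.2 Technical Overview

**Where the square root comes from.** Suppose that by day $xT$ the data certify only that $\mathrm{Opt}\ge v$. An efficient algorithm can have spent total volume at most $\mu vT$ so far, which is $\mu v/x$ per day. Early in the sequence it can therefore overshoot the certified scale by a large factor.

On i.i.d. data, a tail of mass $p$ is certified once it has produced $\alpha T$ points, at time $x=\alpha/p$. To extract about $\alpha T$ mistakes from each of $n$ scales, the adversary must space these times geometrically, say at $e^{-n},\dots,e^{-2},e^{-1}$. The scale certified at time $e^{-j}$ must be about $\mu e^j$ times the previous one, or the algorithm could afford to cover it. The product of these ratios is $e^{\Theta(n^2)}$ for fixed $\mu$, and it cannot exceed $e^L$. Hence $n=\Theta(\sqrt L)$.

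**The constant.** Geometric spacing is not the adversary's best choice. The optimal times have consecutive ratios $\frac1n,\frac2n,\dots,\frac{n-1}n$. They are asymptotically extremal for the inequality
$$\sum_j(1-e^{-\Delta_j})\le\Big(\sum_j j\Delta_j\Big)^{1/2},$$
which drives our upper bound.

**Runs as lower bounds.** We cut a run of Algorithm 1 into stages. Each stage costs at most $\alpha T+1$ mistakes, and a stage of length $\ell T$ multiplies the radius by nearly $\mu/\ell$ or more. Conversely, any list of lengths with $\prod(\mu/\ell)$ somewhat below $1/w$ defines a hard input. So the stages of a bad run give an input that is almost as bad for every algorithm. This proves optimality without solving the underlying optimization problem.

### 1.3 Related Work

**Efficiency guarantees.** Volume guarantees for i.i.d. data appear in Lei, Robins and Wasserman (2013) and in Gao, Shan, Srinivas and Vijayaraghavan (2025). The closest work is Srinivas (2026), from which we take three ideas:

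- discarding an interval only after it has missed more than $\alpha T$ points;
- searching over geometrically growing scales;
- proving lower bounds with multiscale inputs that may collapse at any moment.

We add the decaying inflation, the stage analysis and hard inputs with unevenly spaced scales. The general difficulty of competing with actions that are feasible only in hindsight was shown by Mannor, Tsitsiklis and Yu (2009).

**Beyond exchangeability.** Barber, Candès, Ramdas and Tibshirani (2023) bound the loss of coverage by total variation distances. Liang, Ren and Chen (2026) study change points and drift in online conformal prediction. Their objective is training-conditional coverage, without a worst-case volume constraint. Variation budgets, and the balancing of a window length against drift that we use in Theorem 3.4, are standard in online learning (Helmbold and Long, 1994; Besbes, Gur and Zeevi, 2015).

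**Other "best of both worlds" results.** Following Gibbs and Candès (2021), most online methods guarantee *coverage* on every sequence. Angelopoulos, Barber and Bates (2024) and Gui, Barber and Ma (2026) study how this affects day-by-day coverage on i.i.d. data. Liu (2026) determines the extra set size that a hard coverage constraint forces on i.i.d. data, and under regularity conditions its total is sublinear in $T$. In our problem the worst-case constraint is on *volume*, and the price in mistakes is linear in $T$.

## 2 Algorithmic Guarantees on Every Sequence

We first record two facts about the inflation. Write $z=\ln(1/x)$. The derivative of $x(2+z)^2$ in $x$ is $z(2+z)\ge0$, so $h$ and $g$ are nonincreasing. Also $\int_0^1h=\int_0^\infty2(2+z)^{-2}dz=1$. Therefore
$$\sum_{a=1}^Th(a/T)\le T. \tag{1}$$
For $0<\eta\le1$ we have $2+z\le\frac2\eta(1+\frac{\eta z}2)\le\frac2\eta e^{\eta z/2}$, and so
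$$g(x)\ge1+\frac{\mu\eta^2}{150}\,x^{-(1-\eta)}. \tag{2}$$

The radius $\rho_t$ is nondecreasing in $t$. For the analysis, we divide the days after the warm-up into *stages*. A stage that begins on day $s$ ends on the first day $r\in[s,T)$ such that
$$\rho_{r+1}>\rho_r\qquad\text{and}\qquad\rho_{r+1}>\rho_s\,g\Big(\frac{r-s+1}T\Big).$$
It is then *complete*, and the next stage begins on day $r+1$. If there is no such day, the stage ends at $r=T$ and is incomplete. The *length* of a stage is $\ell=(r-s+1)/T$, and its *witness* is $J=[c-\rho_r,c+\rho_r]$.

**Lemma 2.1** (Stages). *On every sequence $S$:*

*(a) $\rho_t\le\frac54\max\{\mathrm{Opt}_S(\alpha),w\}$ for all $t$. In particular, there are $O(L)$ distinct radii and $O(L)$ stages.*

*(b) Every mistake in a stage $[s,r]$ is a point outside its witness, and the witness misses at most $m+1$ of $y_1,\dots,y_r$.*

*(c) The lengths of the complete stages satisfy $\sum_i\ln g(\ell_i)\le L+1$.*

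*Proof.* (a) An interval that avoids $c$ lies on one side of it, so it misses at least $m+1>\alpha T$ warm-up points. The optimal interval therefore contains $c$. Hence every $\rho\ge\mathrm{Opt}_S(\alpha)$ passes the test that defines $\rho_t$, and the bound follows by rounding up to the grid. Each new stage begins with a new radius.

(b) The witness misses at most $m$ points before day $r$, by the definition of $\rho_r$. It remains to show that the radius played on each day $t\in[s,r]$ is at least $\rho_r$. This is clear if $\rho_t=\rho_r$. Otherwise, let $r'\in[t,r)$ be the last day with $\rho_{r'}<\rho_r$. The radius increased after day $r'$ but the stage did not end. Also $a_s=1$, so $a_t\le t-s+1\le r'-s+1$. Thus
$$\rho_r=\rho_{r'+1}\le\rho_s\,g\Big(\frac{r'-s+1}T\Big)\le\rho_t\,g(a_t/T).$$

(c) A complete stage of length $\ell$ multiplies the radius by more than $g(\ell)$, and all radii lie in $[w,\frac54]$. ∎

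**Theorem 2.2** (Guarantee for Arbitrary Sequences). *Algorithm 1 is $\mu$-efficient. On every sequence it has $O(L/\ln(\mu L))$ stages and makes*
$$O\Big(\frac L{\ln(\mu L)}(\alpha T+1)\Big)$$
*mistakes. In particular, $A_\infty=O(F_\infty)$.*

*Proof.* Let $v=\max\{\mathrm{Opt}_S(\alpha),w\}$. By Lemma 2.1(a), the distinct radii sum to at most $\frac54v\sum_{j\ge0}(\frac45)^j=\frac{25}4v$. Applying (1) to each radius, the total volume is at most
$$2\cdot\frac54vT+2\cdot\frac\mu{75}\cdot\frac{25}4vT=\Big(\frac52+\frac\mu6\Big)vT\le\mu vT.$$

Suppose there are $n\ge1$ complete stages. At least $n/2$ of them have length at most $2/n$. Lemma 2.1(c) and (2) with $\eta=\frac12$ give
$$\frac n2\ln\Big(1+\frac{\mu\sqrt n}{850}\Big)\le L+1.$$
Since $\ln(1+z/850)=\Omega(\ln z)$ for $z\ge3$, we get $n\ln(\mu n)=O(L)$.

This implies $n\ln(\mu L)=O(L)$. Indeed, if $n\ge\sqrt L$ then $\ln(\mu L)\le2\ln(\mu n)$, and otherwise $n\ln L\le\sqrt L\ln L=O(L)$. Finally, the warm-up costs at most $2m+1$ mistakes, and each stage costs at most $m+1$ by Lemma 2.1(b). No algorithm makes more than $T$ mistakes, which gives the term $1/\alpha$ in $F_\infty$. ∎

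## 3 Algorithmic Guarantees for Piecewise Exchangeable and Drifting Sequences

Within an exchangeable block, the points that a witness misses are spread evenly. A stage that occupies only a small part of the block so far therefore costs only a small part of $\alpha T$. We measure this by a weight.

Fix a run and a partition of the days into blocks. A stage is *inner* if it is complete and lies within one block. If an inner stage has length $\ell$ and ends on the $(uT)$-th day of its block, we call $u$ its *endpoint* and define its *weight* as
$$\omega=\frac{\ell}{\max\{u,\alpha\}}\le1.$$
Let $Z$ be the total weight of the inner stages. We bound $Z$ deterministically and then relate it to the number of mistakes.

**Lemma 3.1** (Square-Root Inequality). *For all $\Delta_1,\dots,\Delta_n\ge0$,*
$$\sum_{j=1}^n(1-e^{-\Delta_j})\le\Big(\sum_{j=1}^nj\Delta_j\Big)^{1/2}.$$

*Proof.* For $z>0$ let $\psi(z)=\sup_{\Delta\ge0}(1-e^{-\Delta}-z\Delta)$. Then $\psi(z)=1-z+z\ln z$ for $z\le1$, and $\psi(z)=0$ for $z\ge1$. This function is nonincreasing and has integral $\frac14$. So for every $\lambda>0$,
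$$\sum_j(1-e^{-\Delta_j})\le\lambda\sum_jj\Delta_j+\sum_{j\ge1}\psi(\lambda j)\le\lambda\sum_jj\Delta_j+\frac1{4\lambda}.$$
Take the infimum over $\lambda$. ∎

**Lemma 3.2** (Total Weight). *For every sequence and every partition into at most $k$ blocks,*
$$Z\le\sqrt{kL}+4k\ln\big(2+\sqrt{L/k}\big)+12k\qquad\text{and}\qquad Z\le2k\ln\Big(1+\frac1{k\alpha}\Big).$$

*Proof.* Fix a block $B$. Let its inner stages have endpoints $u_1<\dots<u_n$ and lengths $\ell_i\le u_i-u_{i-1}$, where $u_0=0$. Put $L_B=\sum_i\ln g(\ell_i)$ and $\Delta_j=\ln(u_{j+1}/u_j)$ for $j\ge1$. Stage $j+1$ has weight at most $1-e^{-\Delta_j}\le\Delta_j$.

Let $0<\eta\le\frac12$ and $x_*=(\eta^2/50)^{1/(1-\eta)}$. By (2) and $\mu\ge3$,
$$g(\ell_i)\ge g(u_i)\ge(x_*/u_i)^{1-\eta}.$$
Let $n_0$ be the number of endpoints that are at most $x_*$. Then
$$\sum_{j=1}^{n_0-1}j\Delta_j=\sum_{i=1}^{n_0}\ln\frac{u_{n_0}}{u_i}\le\sum_{i=1}^{n_0}\ln\frac{x_*}{u_i}\le\frac{L_B}{1-\eta}.$$
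We split the stages into three groups, any of which may be empty.

- Stages $2,\dots,n_0$ weigh at most $\sqrt{L_B/(1-\eta)}\le(1+\eta)\sqrt{L_B}$ in total, by Lemma 3.1.
- Stages $1$ and $n_0+1$ weigh at most 2 in total.
- The stages after $n_0+1$ weigh at most $\ln(u_n/u_{n_0+1})\le\ln(1/x_*)\le8+4\ln(1/\eta)$ in total.

Lemma 2.1(c) gives $\sum_BL_B\le L+1$. By Cauchy–Schwarz, $\sum_B\sqrt{L_B}\le\sqrt{k(L+1)}\le\sqrt{kL}+k$. Hence
$$Z\le(1+\eta)(\sqrt{kL}+k)+k\big(10+4\ln(1/\eta)\big).$$
The choice $\eta=1/(2+\sqrt{L/k})$ has $\eta(\sqrt{kL}+k)\le k$ and gives the first bound.

For the second bound, the weight in $B$ is at most
$$\int_0^{|B|/T}\frac{du}{\max\{u,\alpha\}}\le\int_0^{|B|/T}\frac{2\,du}{u+\alpha}=2\ln\Big(1+\frac{|B|}{\alpha T}\Big).$$
Sum over the blocks and use concavity. ∎

A *window* is a set of consecutive days. Let $N(I,W)$ be the number of days $t$ in the window $W$ with $y_t\notin I$, and put
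$$D=4\sqrt{T\ln T}+2.$$
Lemma 6.1 shows that, with probability at least $1-1/T$, these counts are within $D$ of their nominal values simultaneously for all intervals and all relevant windows. We may therefore apply it to stages and witnesses, although they depend on the data.

**Theorem 3.3** (Guarantee for $k$-Block Inputs). *On every $k$-block input, the expected number of mistakes of Algorithm 1 is at most*
$$\Big(\sqrt{kL}+4k\ln\big(2+\sqrt{L/k}\big)+15k\Big)\alpha T+O\big(L\sqrt{T\ln T}\big).$$
*It is also at most $O(F_k)\,\alpha T+O(L\sqrt{T\ln T})$.*

*Proof.* The failure of the event in Lemma 6.1(a) contributes at most one mistake in expectation, so assume that the event holds.

Consider an inner stage in block $B$, with length $\ell$, endpoint $u$ and witness $J$. Let $p=N(J,B)/|B|$. By Lemma 2.1(b), $J$ misses at most $m+1$ of the first $uT$ points of $B$. Hence $uTp\le m+1+D$. The number of mistakes in the stage is then at most
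$$\min\{\ell T,\ \ell Tp+D\}\le\min\Big\{\ell T,\ \frac\ell u\,\alpha T+2D+1\Big\}\le\omega\,\alpha T+2D+1.$$

At most $k$ stages are not inner, since at most $k-1$ cross a boundary and one is incomplete. Each costs at most $\alpha T+1$. Adding the warm-up and using that there are $O(L)$ stages,
$$\text{mistakes}\le(Z+k+2)\,\alpha T+O(LD). \tag{3}$$
The first claim now follows from Lemma 3.2.

For the second claim we check each term of $F_k$.

- Theorem 2.2 gives the term $L/\ln(\mu L)$.
- If $k\le L$, the first claim gives $O(\sqrt{kL})$. If $k>L$, this term is not the minimum.
- If $k\alpha\le1$, then (3) and Lemma 3.2 give $O(k\ln(1+\frac1{k\alpha}))$. If $k\alpha>1$, this term is at least $(\ln2)/\alpha$, and the trivial bound of $T$ mistakes suffices. ∎

Under drift there are no blocks. We treat an initial part of the sequence as one approximately exchangeable block. On each later day, we compare the current distribution with those of the recent past.

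**Theorem 3.4** (Guarantee for Drifting Inputs). *On every $V$-drifting input, the expected number of mistakes of Algorithm 1 is at most*
$$\sqrt{2\alpha V}\,T+O(F_1)\,\alpha T+o(T),$$
*where the $o(T)$ term is uniform over inputs for fixed $\alpha,w,V$.*

*Proof.* The case $V=0$ follows from Theorem 3.3. For $V>0$, let $G=\sqrt{2V/\alpha}$, $\tau=\lceil2T/G\rceil$ and $\tau_t=\min\{t,\tau\}$. Define
$$\varepsilon_t=\frac1{\tau_t}\sum_{t-\tau_t<t'\le t}\mathrm{TV}(P_{t'},P_t).$$
We claim that
$$\sum_t\varepsilon_t\le V\tau/2. \tag{4}$$
Expand each distance by the triangle inequality, and consider the total coefficient of $\mathrm{TV}(P_x,P_{x+1})$. A day $t>x$ contributes $x/t$ if $t\le\tau$, and $(x-t+\tau)_+/\tau$ if $t>\tau$. For $x\ge\tau$ these contributions sum to at most $\tau/2$. For $x<\tau$, with $z=x/\tau$, they sum to at most $\tau(z\ln\frac1z+\frac{z^2}2)$. The function in parentheses has derivative $z-1-\ln z\ge0$ and equals $\frac12$ at $z=1$. This proves (4).

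Assume the event in Lemma 6.1(b), again at a cost of one expected mistake.

*Days up to $\tau$.* Define weights using the partition with a single block. Let $[s,r]$ be a complete stage with $r\le\tau$ and witness $J$, and put $f(t)=P_t(J^c)$. By Lemma 2.1(b), $\sum_{t\le r}f(t)\le m+1+D$. Moreover,
$$\sum_{t=s}^rf(t)-\frac{r-s+1}r\sum_{t=1}^rf(t)=\frac1r\sum_{t=s}^r\sum_{t'<s}\big(f(t)-f(t')\big)\le\sum_{t=s}^r\varepsilon_t.$$
The stage has at most $\min\{\ell T,\ D+\sum_{t=s}^rf(t)\}$ mistakes, which is at most $\omega\,\alpha T+2D+1+\sum_{t=s}^r\varepsilon_t$.

The weights total $O(F_1)$, by Lemma 3.2 and the count of stages in Theorem 2.2. The remaining days up to $\tau$ belong to the warm-up or to one further stage. They cost at most $3m+2$ mistakes.

*Days after $\tau$ and after the warm-up.* The interval $J_t=[c-\rho_t,c+\rho_t]$ misses at most $m+1$ points in the window $(t-\tau,t]$. Hence
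$$P_t(J_t^c)\le\frac1\tau\sum_{t-\tau<t'\le t}P_{t'}(J_t^c)+\varepsilon_t\le\frac{m+1+D}\tau+\varepsilon_t.$$
These days split into $O(L)$ windows on which $J_t$ is constant, and every mistake lies outside $J_t$. So they cost at most $T(m+1+D)/\tau+\sum_{t>\tau}\varepsilon_t+O(LD)$ mistakes.

Adding the two parts and using (4), the total is at most
$$O(F_1)\,\alpha T+\frac{G\alpha T}2+\frac{VT}G+O\big((L+G)D+V\big).$$
The two middle terms sum to $\sqrt{2\alpha V}\,T$. ∎

## 4 Lower Bounds for Piecewise I.I.D. and Drifting Sequences

All our hard inputs are mixtures of uniform distributions at increasing scales. They are divided into phases. Up to the end of phase $j$, the scales $j$ and above have produced at most $\alpha T$ points. If the sequence then collapsed to a constant, all those points could be treated as outliers. An efficient algorithm therefore cannot cover many of them during phase $j$.

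**Lemma 4.1** (Ladder Lemma). *Let $M>1$, and let $\ell_1,\dots,\ell_n>0$ satisfy*
$$\sum_j\ell_j\le1,\qquad\sum_j\ln\frac{M\mu}{\ell_j}\le L.$$
*Let $\pi_1,\dots,\pi_n$ be distributions on $\{0,\dots,n\}$ whose tails $p_i(j)=\pi_i(\{j,\dots,n\})$ satisfy*
$$\sum_{i\le j}\ell_i\,p_i(j)\le\alpha\qquad\text{for }1\le j\le n. \tag{5}$$
*Then for each $T$ there is an input on which every $\mu$-efficient algorithm makes at least*
$$\Big(1-\frac1M\Big)T\sum_j\ell_j\,p_j(j)-o(T)$$
*mistakes in expectation. The input consists of independent draws from distributions $Q_1,\dots,Q_n$, used on consecutive windows, with $\mathrm{TV}(Q_i,Q_{i+1})\le\mathrm{TV}(\pi_i,\pi_{i+1})$. The $o(T)$ term does not depend on the algorithm.*

*Proof.* Put $v_0=w$ and $v_j=v_{j-1}M\mu/\ell_j$, so that $v_0<\dots<v_n\le1$. Let $I_j$ be the interval of length $v_j$ centered at $\frac12$, and let $\delta=T^{-1/3}$.

To sample from $Q_i$, draw an index from $\pi_i$, replace it by 0 with probability $\delta$, and draw a uniform point from the interval with the resulting index. The same random map is applied to every $\pi_i$, which gives the claim about total variation. Phase $i$ lasts $\lfloor\ell_iT\rfloor$ days and uses $Q_i$. Any days after phase $n$ also use $Q_n$. Call this input $\mathbf S$.

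Fix $j$. Let $\mathbf S^{(j)}$ agree with $\mathbf S$ through phase $j$ and equal $\frac12$ afterwards. A point of $\mathbf S^{(j)}$ can lie outside $I_{j-1}$ only if its index is at least $j$. By (5), the expected number of such points is at most $(1-\delta)\alpha T$. By Hoeffding's inequality (stated in Section 6), there are more than $\alpha T$ of them with probability at most $2e^{-2\delta^2\alpha^2T}=o(1)$. Since $\mathrm{Opt}\le1$ always,
$$\mathbb E\max\{\mathrm{Opt}_{\mathbf S^{(j)}}(\alpha),w\}\le v_{j-1}+o(1).$$
The algorithm behaves identically on $\mathbf S$ and $\mathbf S^{(j)}$ through phase $j$. Its efficiency on $\mathbf S^{(j)}$ therefore implies that, on $\mathbf S$,
$$\sum_{t\in\text{phase }j}\mathbb E\,\mathrm{vol}(C_t)\le\mu v_{j-1}T+o(T)=\frac{\ell_jv_j}M\,T+o(T).$$

On a day $t$ of phase $j$, the index and the point are independent of $C_t$. The index is at least $j$ with probability $(1-\delta)p_j(j)$, and in that case the point has density at most $1/v_j$. So
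$$\mathbb P[y_t\notin C_t]\ge(1-\delta)\,p_j(j)\Big(1-\frac{\mathbb E\,\mathrm{vol}(C_t)}{v_j}\Big).$$
Summing over the phase gives $(1-\frac1M)\ell_jp_j(j)T-o(T)$. Now sum over $j$. ∎

Every $Q_i$ is symmetric and unimodal about $\frac12$. The proof uses efficiency only on the inputs $\mathbf S^{(j)}$, which have at most one more change point than $\mathbf S$. Thus the lower bound in Theorem 1.1 already applies to algorithms that must be efficient, in expectation, under a single change point.

Many phases can share one distribution, and this is how we obtain i.i.d. blocks. A *$k$-schedule* consists of at most $k$ finite lists $0=u_0<u_1<u_2<\cdots$ whose last entries sum to at most 1. Each pair of consecutive entries is a *step*, with length $\ell=u_j-u_{j-1}$ and endpoint $u=u_j$.

**Corollary 4.2** (Lower Bound from a Schedule). *If $M>1$ and a $k$-schedule satisfies $\sum_{\mathrm{steps}}\ln(M\mu/\ell)\le L$, then*
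$$A_k\ge\Big(1-\frac1M\Big)\sum_{\mathrm{steps}}\frac\ell{\max\{u,\alpha\}}.$$
*The bound holds on an input with at most $k$ i.i.d. blocks.*

*Proof.* Number the steps consecutively, one list after another, and use them as the phases in Lemma 4.1. All phases of one list share a distribution. It is supported on 0 and the numbers of that list's steps, and its tail at a step with endpoint $u$ is $\alpha/\max\{u,\alpha\}$. These tails are nonincreasing and at most 1, so the distribution exists.

Earlier lists put no mass on this step or above it. The left side of (5) is therefore $u\cdot\alpha/\max\{u,\alpha\}\le\alpha$, and Lemma 4.1 applies. ∎

**Theorem 4.3** (Lower Bound for $k$-Block Inputs). *If $k\alpha\le e^{-2\sqrt{L/k}}$, then*
$$A_k\ge\sqrt{kL}-k\ln(e^2\mu kL).$$
*For all parameters and all $1\le k\le\infty$, we have $A_k\ge F_k/16$. For finite $k$, both bounds hold on inputs with at most $k$ i.i.d. blocks.*

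*Proof.* For integers $1\le\kappa\le k$ and $n\ge1$, take $\kappa$ copies of the list
$$u_j=\frac1\kappa\prod_{i=j}^{n-1}\frac in\qquad(0\le j\le n).$$
Here $u_{j-1}/u_j=(j-1)/n$, so $\ell_j/u_j=(n-j+1)/n$ and $\sum_j\ell_j/u_j=(n+1)/2$. Also $u_1=n!/(\kappa n^n)\ge e^{-n}/\kappa$. Next,
$$\sum_{j=1}^n\ln\frac1{\ell_j}=n\ln\kappa+\sum_{i=1}^{n-1}i\ln\frac ni+\ln\frac{n^n}{n!}\le n\ln\kappa+\frac{n^2}4+n.$$
The middle sum is a trapezoidal approximation to $\int_0^nx\ln(n/x)\,dx=n^2/4$, and it is an underestimate because the integrand is concave. Corollary 4.2 now shows that
$$\kappa\alpha\le e^{-n}\ \text{ and }\ \kappa\Big(\frac{n^2}4+n\ln(eM\mu\kappa)\Big)\le L\quad\Longrightarrow\quad A_k\ge\Big(1-\frac1M\Big)\frac{\kappa(n+1)}2. \tag{6}$$

*The sharp bound.* Take $\kappa=k$ and $M=L>1$. Put $\beta=\ln(e\mu kL)$ and $n=\lfloor2\sqrt{L/k}-2\beta\rfloor$. If $n<1$, the claimed bound is negative. Otherwise $k\alpha\le e^{-n}$ and $n^2/4+n\beta\le(n/2+\beta)^2\le L/k$. So (6) gives
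$$A_k\ge\Big(1-\frac1L\Big)(\sqrt{kL}-k\beta)\ge\sqrt{kL}-k(\beta+1).$$

*The general bound.* Let $k$ be finite. A single step of length 1 with $M=2$ gives $A_k\ge\frac12$, because $\ln(2\mu)\le L$. So we may assume that $K=F_k/4$ is at least 1. Take $M=2$, $\kappa=\min\{k,\lfloor K\rfloor\}$ and $n=\lfloor K/\kappa\rfloor$. There are two cases.

- If $n=1$, then $\kappa\alpha\le K\alpha\le\frac14\le e^{-n}$ and $\kappa n^2/4\le K/4\le L/16$.
- If $n>1$, then $\kappa=k$. From $4n\le\ln(1+\frac1{k\alpha})$ we get $k\alpha\le1/(e^{4n}-1)\le e^{-n}$. Also $kn^2/4\le K^2/(4k)\le L/64$.

In both cases $\kappa\le L/4$, so $\kappa n\ln(2e\mu\kappa)\le2K\ln(\mu L)\le L/2$. Hence (6) applies and gives $A_k\ge\kappa(n+1)/4\ge K/4=F_k/16$.

The case $k=\infty$ follows because $A_\infty\ge A_k$ for all $k$. ∎

For drift, the adversary keeps $q$ consecutive scales active. After each phase it retires the smallest and introduces a new largest one. Only a $1/q$ fraction of the tail moves at a time.

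**Theorem 4.4** (Lower Bound for Drifting Inputs). *Let $G=\sqrt{2V/\alpha}$ and let $q\ge2$ be an integer. If $1\le H\le\min\{G,1/\alpha\}$ and $qH\ln(\mu q^2H)\le2L$, then*
$$A^{\mathrm{dr}}_V\ge\frac{q-1}{q+1}\,(H-1).$$

*Proof.* Put $n=\lfloor qH/2\rfloor\ge1$, $M=q$, $\ell_j=1/n$ and $\gamma=2\alpha n/(q(q+1))$. Let $\pi_i$ put mass $\gamma$ on $\min\{i+a,n\}$ for each $a=0,\dots,q-1$, and the rest on 0. This is possible because $q\gamma\le\alpha H\le1$.

For $i\le j\le n$ we have $p_i(j)=\gamma\,(q-(j-i))_+$. The left side of (5) is thus at most $\gamma q(q+1)/(2n)=\alpha$. The condition on the lengths holds because
$$n\ln(q\mu n)\le\tfrac12qH\ln(\mu q^2H)\le L.$$
Consecutive distributions are within $\gamma$ in total variation, so the drift is at most $n\gamma\le\alpha H^2/2\le V$. Lemma 4.1 gives
$$A^{\mathrm{dr}}_V\ge\frac{q-1}q\cdot\frac{q\gamma}\alpha=\frac{q-1}q\cdot\frac{2n}{q+1}.$$
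Finally, $2n\ge qH-2\ge q(H-1)$. ∎

*Proof of Theorem 1.3.* Theorems 2.2 and 3.4 give the upper bounds. An i.i.d. input has no drift, so Theorem 4.3 gives $A^{\mathrm{dr}}_V\ge F_1/16$. If $H=\min\{G,F_\infty/4\}$ is at least 1, then Theorem 4.4 applies with $q=2$ and gives $(H-1)/3$. Together these bounds give $\Omega(F_1+\min\{G,F_\infty\})$.

In the stated asymptotic range we have $G\to\infty$, and Theorem 4.4 eventually applies with $H=G$ for each fixed $q$. Letting $q\to\infty$ gives $A^{\mathrm{dr}}_V\ge(1-o(1))G$. ∎

## 5 Optimality in Both Worlds

The weight of a stage in Section 3 has the same form as the value of a step in Corollary 4.2. For short stages, the costs $\ln g(\ell)$ and $\ln(M\mu/\ell)$ also nearly agree. This lets us turn any run of Algorithm 1 into a lower bound.

**Theorem 5.1** (Optimal Leading Constant). *For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that Algorithm 1 makes at most*

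1. *$((1+\varepsilon)A_k+k+C_\varepsilon)\,\alpha T+O(L\sqrt{T\ln T})$ mistakes in expectation on every $k$-block input;*
2. *$((1+\varepsilon)A_\infty+C_\varepsilon)\,\alpha T+O(L)$ mistakes on every sequence.*

*Proof.* Choose $\delta\in(0,1)$ with $\frac{1+\delta}{1-\delta}\le1+\varepsilon$, and put $M=1/\delta$. We have
$$\ln g(\ell)\ge\ln\mu+\ln(1/\ell)-2\ln\big(2+\ln(1/\ell)\big)-\ln38.$$
So there is an $\ell_0>0$, depending only on $\delta$, such that all $\ell\le\ell_0$ satisfy
$$\ln g(\ell)\ge1\qquad\text{and}\qquad\ln(M\mu/\ell)\le(1+\delta)\ln g(\ell).$$

Fix any run and any partition into at most $k$ blocks. Discard the inner stages longer than $\ell_0$, of which there are at most $1/\ell_0$. Then discard one more inner stage, if any remains. The rest have total weight $Z'\ge Z-1/\ell_0-1$. By Lemma 2.1(c) they satisfy $\sum\ln g(\ell)\le L$, so their *costs* $\ln(M\mu/\ell)$ sum to at most $(1+\delta)L$.

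Order these stages by decreasing ratio of weight to cost, and keep the longest prefix of cost at most $L$. If some stage is left out, the prefix together with the next stage has at least a $1/(1+\delta)$ share of the cost, and hence of the weight. In either case the kept weight is at least $Z'/(1+\delta)-1$.

In each block, list the endpoints of the kept stages. This is a $k$-schedule. Each step has the same endpoint as its stage and is at least as long, so its cost is no larger and its value is no smaller. Corollary 4.2 gives $A_k\ge(1-\delta)(Z'/(1+\delta)-1)$. Therefore
$$Z\le(1+\varepsilon)A_k+1/\ell_0+3. \tag{7}$$
The first claim follows from (3) and (7).

For the second claim, let the warm-up and each stage be its own block. A complete stage then has weight $\omega=\min\{1,\ell/\alpha\}$, and it costs at most $\min\{m+1,\ell T\}\le\omega\,\alpha T+1$ mistakes. The total is at most $(Z+3)\alpha T+O(L)$. Apply (7) and $A_k\le A_\infty$. ∎

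It remains to remove the factor $\mu$ on exchangeable inputs. We run a second predictor suited to such inputs, a version of the one in Srinivas (2026, Corollary 3.2), and play the shorter of the two proposals. If the second predictor misses too often, we stop using it.

**Theorem 5.2** (No Loss in Volume on Exchangeable Inputs). *Any algorithm can be modified, without adding randomness, so that:*

1. *on every sequence and every day, the volume played does not increase;*
2. *on every sequence, the number of mistakes increases by at most $\alpha T+O(\sqrt T\ln^{3/2}T)$;*
3. *on exchangeable inputs, with probability at least $1-1/T$, every set played has volume at most $\mathrm{Opt}_S(\alpha)$.*

*Proof.* Let $E_1=\{0\}$. For $2^j<t\le2^{j+1}$, let $E_t=E^{(j)}$ be a shortest closed interval that misses at most $\alpha2^j+D$ of the first $2^j$ points. Put $R=\alpha T+3D\lceil\log_2T\rceil+1$.

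Simulate the original algorithm to obtain its sets $C_t$. As long as $y_s\notin E_s$ has occurred on at most $R$ past days, play whichever of $C_t$ and $E_t$ has smaller volume. After that, play $C_t$. The first claim is immediate. The second holds because at most $R+1$ new mistakes are made.

For the third, assume the event in Lemma 6.1(a) with one block. The optimal interval misses at most $\alpha2^j+D$ of the first $2^j$ points, so $\mathrm{vol}(E^{(j)})\le\mathrm{Opt}_S(\alpha)$. Conversely, $E^{(j)}$ misses at most an $\alpha+2D/2^j$ fraction of the whole sequence. It is used on a window $W$ with $|W|\le2^j$, where it misses at most $\alpha|W|+3D$ points. Summing over $j$ shows that the threshold $R$ is never exceeded. So the volume played on each day is at most $\mathrm{vol}(E_t)\le\mathrm{Opt}_S(\alpha)$. ∎

Applying Theorem 5.2 to Algorithm 1 adds 1 to $C_\varepsilon$ in Theorem 5.1. This proves Theorem 1.4.

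## 6 Uniform Convergence over Windows

The estimates in this section are standard, and we include proofs to fix the constants. We use the following inequality of Hoeffding (1963). Let $X$ be a sum of $n$ independent $\{0,1\}$ variables, or of $n$ draws without replacement from a finite population of zeros and ones. Then
$$\mathbb P[|X-\mathbb EX|\ge\lambda]\le2e^{-2\lambda^2/n}.$$
For $n\le T$ and $\lambda=2\sqrt{T\ln T}$, the right side is at most $2T^{-8}$.

**Lemma 6.1** (Uniform Convergence). *Each of the following holds with probability at least $1-1/T$.*

*(a) For a $k$-block input: for all blocks $B$, windows $W\subseteq B$ and intervals $I$,*
$$\Big|N(I,W)-\frac{|W|}{|B|}N(I,B)\Big|\le D.$$

*(b) For independent $y_t\sim P_t$: for all windows $W$ and intervals $I$,*
$$\Big|N(I,W)-\sum_{t\in W}P_t(I^c)\Big|\le D.$$

*Proof.* Let $\lambda=2\sqrt{T\ln T}$, so that $D=2\lambda+2$.

(a) Condition on the multiset of values in each block. Each block is then in uniformly random order. There are at most $T^2$ windows, and intervals select at most $T^2$ different subsets of the values. By a union bound, the failure probability is at most $2T^{-4}$.

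(b) Fix $W$ and let $\nu=\sum_{t\in W}P_t$. For $j=1,\dots,|W|$, let $x_j$ be the least $x$ with $\nu([0,x])\ge j$. Consider the sets $[0,x_j)$ and $[0,x_j]$, together with $\emptyset$ and $[0,1]$. With probability at least $1-4T^{-5}$, simultaneously for all $W$, the number of points of $W$ in each of these sets is within $\lambda$ of its $\nu$-measure.

Every initial segment of $[0,1]$, open or closed, lies between two of these sets whose measures differ by at most 1. Its count is therefore within $\lambda+1$ of its measure. An interval is a difference of two nested initial segments, so its error is at most $2\lambda+2$. ∎

## 7 Future Directions

We have found the price of worst-case efficiency up to a universal constant for exchangeable, piecewise exchangeable and drifting data, and its leading constant in wide ranges. Several finer questions remain.

- *The second-order term.* For fixed $\mu$, Theorem 1.1 leaves an additive gap of $O(\log L)$. What is the coefficient of $\ln L$?
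- *The crossover ranges.* We do not determine the leading constant in general when $k$ is comparable to $A_k$, or when $G$ is comparable to $F_1$ or to $L/\ln(\mu L)$.
- *Short horizons.* Our lower bounds take $T\to\infty$ first. For short sequences sampling error matters, and the optimal tradeoff may be different.
- *Richer benchmarks.* The lower bounds apply to any benchmark family that contains the intervals. The algorithm relies on a point common to all feasible intervals. Does the constant 1 in front of $\sqrt L$ persist for unions of intervals?
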